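# Learning is the Only Obstruction to Cloning Pure States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloner that turns $t$ copies of a state into $t+1$ saves one copy in every learning task. A task whose optimal success probability jumps between $t$ and $t+1$ copies therefore rules out cloning. Bansal, Caro and Mahajan used this argument to bound the cost of cloning stabilizer states.

For probability distributions, the Blackwell–Le Cam theorem says that such jumps are the only obstruction to producing an extra sample. The direct quantum analogue of that theorem is false. Can cloning then be hard for reasons that no learning task detects?

For pure states we show that it cannot, up to logarithmic factors. Take any class of pure $n$-qubit states, and suppose that from $t$ copies onwards no learning task gains more than $1/4$ from one more copy. Then the class can be cloned from $t\cdot\mathrm{polylog}(nt)$ copies. No symmetry or other structure is assumed. The proof rests on a list version of Blackwell's theorem: a system that lets one find heavy outcomes of a random measurement on a pure state yields a short quantum list containing the state or its complex conjugate. Purity is necessary. We construct mixed states whose jumps end after $O(1)$ copies, but whose cloning takes $\Omega(n/\log n)$ copies.

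## 1 Introduction

How many copies of an unknown quantum state does it take to make one more? Exact copying is impossible [WZ82], and approximate copying of an arbitrary pure $n$-qubit state takes $\Theta(2^n)$ copies [Wer98]. Bansal, Caro and Mahajan [BCM26] asked what happens for structured classes of states, and how the answer compares with the cost of learning. They showed that stabilizer states need $\Theta(n)$ copies for both. Tight bounds have since been found for fermionic Gaussian states, phase states and other group orbits [HLVG26], and for mixed states of bounded rank [FGSS26, JSO26]. Each of these results relies on the symmetry of the class at hand.

The lower bound of [BCM26] starts from an observation that needs no symmetry. A cloner followed by a $(t+1)$-copy learner is a $t$-copy learner. So cloning fails whenever the optimal success probability of some learning task *jumps* between $t$ and $t+1$ copies. For stabilizer states, the task of identifying the state is now known to have its threshold at $n+O(1)$ copies [CCLW26]. Our first question is whether this method is complete:

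> *Is every lower bound for cloning explained by a jump in some learning task?*

The classical counterpart of cloning is sample amplification [AGSV20, AGHSV24]. There the answer is yes, by the theorem of Blackwell and Le Cam [Bla53, LeC64]: data that is nearly as useful as other data for every decision problem can be converted into a close approximation of it.

This principle fails in quantum theory. Matsumoto [Mat14] exhibited a pair of states that is at least as useful as a certain pair of pure states for every classical decision problem, yet cannot be mapped to it, even by a positive map. General quantum versions of the theorem allow quantum answers or add auxiliary quantum systems [Mat10, Bus12]. The difficulty is easy to see. A learner may destroy its input, and may do so differently for each task, whereas a cloner must produce one coherent state. This suggests a second question:

> *Can a quantum state be extracted from learners that only return classical answers?*

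We answer both questions positively for pure states, up to logarithmic factors. To our knowledge, this gives the first learning-theoretic characterization of the sample complexity of cloning that holds for every class of pure states. For mixed states, we answer the first question negatively.

### 1.1 Framework

**Cloning.** Let $\mathcal S$ be a class of $n$-qubit states. As in [BCM26], its optimal cloning error is
$$\epsilon^\star_{\rm Cl}(\mathcal S,t,t+1)=\min_\Lambda\ \sup_{\rho\in\mathcal S}\ \tfrac12\big\|\Lambda(\rho^{\otimes t})-\rho^{\otimes t+1}\big\|_1,$$
where $\Lambda$ ranges over channels. This error is non-increasing in $t$. Let $t_{\rm Cl}(\mathcal S,\epsilon)$ be the least $t\ge1$ at which it is at most $\epsilon$.

**Learning jumps.** We allow any task with a classical answer, such as identification, tomography or property testing.

**Definition 1 (Learning task).** A learning task $\mathsf T$ consists of a finitely supported prior $\mu$ on $\mathcal S$, a finite answer set $Y$, and a score $u:\mathcal S\times Y\to[0,1]$. Its optimal success probability from $t$ copies is
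$$p_t(\mathsf T)=\max_{\text{POVMs }(M_y)}\ \mathbf E_{\rho\sim\mu}\sum_{y\in Y}u(\rho,y)\operatorname{tr}(M_y\rho^{\otimes t}).$$

**Definition 2 (Jump complexity).** The largest jump at $t$ copies is
$$\delta^\star(\mathcal S,t)=\sup_{\mathsf T}\,\big(p_{t+1}(\mathsf T)-p_t(\mathsf T)\big).$$
The jump complexity $t_{\rm J}(\mathcal S,\delta)$ is the least $t\ge1$ such that $\delta^\star(\mathcal S,s)\le\delta$ for all $s\ge t$.

The argument of [BCM26] gives $\delta^\star(\mathcal S,t)\le\epsilon^\star_{\rm Cl}(\mathcal S,t,t+1)$, and hence
$$t_{\rm J}(\mathcal S,\delta)\le t_{\rm Cl}(\mathcal S,\delta).\tag{1}$$
When we omit the error parameter, it is $1/4$.

Note that $t_{\rm J}$ measures the value of one extra copy, and not the total cost of tomography. The total cost cannot characterize cloning. For example, the states with $|\langle0^n|\psi\rangle|^2\ge1/2$ take exponentially many copies to learn, by Holevo's bound, but $O(1)$ copies to clone, by Lemma 1 below.

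### 1.2 Overview of the Main Results

Table 1 places our results next to the previously known cases.

| Class | Relation | Reference |
|---|---|---|
| Any class of distributions | $t_{\rm Cl}=t_{\rm J}$ | [LeC64, AGHSV24] |
| Stabilizer states | both are $\Theta(n)$ | [BCM26] |
| Any class of real pure states | $t_{\rm Cl}=O\big((t_{\rm J}+\log n)\log(2nt_{\rm J})\big)$ | Theorem 4 |
| Any class of pure states | $t_{\rm Cl}=O\big((t_{\rm J}+\log n)\log^4(2nt_{\rm J})\big)$ | Theorem 4 |
| A class of mixed states | $t_{\rm J}=O(1)$ and $t_{\rm Cl}=\Omega(n/\log n)$ | Theorem 5 |

**Table 1.** Cloning complexity and jump complexity. In the first row, cloning means sample amplification. In every row, $t_{\rm J}\le t_{\rm Cl}$.

**Cloning and learning jumps.** Our main result is a converse to Eq. (1).

**Theorem 1 (Cloning Versus Learning Jumps – Informal).**

1. ***Pure states:*** *Every class of pure $n$-qubit states satisfies $t_{\rm J}\le t_{\rm Cl}\le t_{\rm J}\cdot\mathrm{polylog}(nt_{\rm J})$.*
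2. ***Mixed states:*** *Some class of mixed $n$-qubit states has $t_{\rm J}=O(1)$ and $t_{\rm Cl}=\Omega(n/\log n)$.*

Thus a learning-based distinguisher, as in [BCM26], gives a nearly optimal cloning lower bound for every pure class. Conversely, every cloning lower bound for pure states produces a learning task with a sharp threshold. For instance, by [HLVG26], $n$-mode fermionic Gaussian states admit a task with a constant jump at $\widetilde\Omega(n^2)$ copies.

Eq. (1) also holds for cloners that are merely positive and trace-preserving. So dropping complete positivity saves at most a polylogarithmic factor in cloning pure states.

**Extracting states from learners.** One family of tasks suffices for all pure classes. In *heavy output generation* [AC17], the learner is told a basis and must name a basis vector whose overlap with the unknown state is above average. For a random basis, a blind guess succeeds with probability $1/e$, and measuring the state succeeds with probability about $2/e$.

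**Theorem 2 (List Blackwell Theorem – Informal).** *Suppose that, under every prior, a state $\rho_\theta$ lets one generate heavy outputs of a pure state $\phi_\theta$ on $\mathbb C^D$ with probability $1/e+\Omega(1)$. Then a single channel maps each $\rho_\theta$ to $O(\log D)$ systems, one of which is found in the state $\phi_\theta$ or $\bar\phi_\theta$ with constant probability. The list size is optimal.*

This resembles a classical proof of quantum knowledge [VZ21]. Extraction up to conjugation also occurs in recent arguments for QMA [CV26]. Those works design protocols for particular states or witness relations. Here the test is fixed, the states are arbitrary, and the learner is computationally unbounded.

### 1.3 Techniques

**From answers to a quantum list.** We view the learner's answer as a vector in Gaussian space and run the learner coherently. This produces a wavefunction on Gaussian space, which is the same thing as a state of bosons. The idea of reading a learner's knowledge off a purified random challenge comes from Zhandry's compressed oracles [Zha19]. Heavy answers force a particle into the mode $\phi$ or $\bar\phi$. Our learner has no query bound to limit the number of particles. Instead, we use the fact that its answer has only $O(\log D)$ bits, and convert this into a particle bound by entropy dissipation.

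**From a list to a clone.** Taking $\rho=\psi^{\otimes t}$ and $\phi=\psi^{\otimes t+1}$ gives a list of size $O(nt)$. Guessing an entry would lose a factor $nt$. We compare the entries with reference copies of $\psi$ instead. Since the net gain is one copy, all the references must survive the comparison. We build a suitable instrument from the logarithmic-derivative decoder of Beigi and Tomamichel [BT23]. It either locates a perfect entry or collects enough copies from several nearly perfect ones. A known amplification argument then turns constant fidelity into small error.

**Removing the conjugate.** The list may contain $\bar\psi^{\otimes t+1}$, and no classical task can exclude this. Extracting twice does not immediately help, because the failed branch of the first extraction can interfere with the successful one. In this case we show that $\psi\otimes\bar\psi$ can be cloned. We then borrow copies of $\bar\psi$ from a larger extraction, use them as a catalyst, and undo that extraction.

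**Mixed states.** For random mixed states, a fixed measurement is uninformative about all but a few members of the class. This is a form of locking [HLSW04]. A learner can make up for a missing copy by testing for those few members. A cloner does not know the measurement and has no such shortcut.

### 1.4 Directions for Future Work

**Logarithmic factors.** We do not know whether $t_{\rm Cl}=O(t_{\rm J})$ for all pure classes.

**Efficient reductions.** Our results concern sample complexity only. The tasks use Haar-random bases, and the cloner need not be efficient. An efficient version could turn unclonability assumptions into classically verifiable tasks.

**Identification tasks.** The task in [BCM26] is to identify a member of a subclass. It remains open whether such tasks already suffice for every pure class.

## 2 Notation and Preliminaries

We write $\psi=|\psi\rangle\langle\psi|$ for pure states. A bar denotes complex conjugation in the computational basis. The conjugate of a channel $\Lambda$ is the channel $\bar\Lambda(X)=\overline{\Lambda(\bar X)}$. The fidelity of $\omega$ with a pure state $\phi$ is $\operatorname{tr}(\phi\omega)$. Logarithms are natural unless a base is shown.

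### 2.1 Lists and Defects

A *list* of size $L$ is a possibly entangled state of $L$ systems, called *blocks*. It *contains* $\phi$ with probability $a$ if measuring $\{\phi,I-\phi\}$ on every block gives the outcome $\phi$ at least once with probability $a$.

In Section 4, a block consists of $n$-qubit *registers*. Given $\psi$, imagine measuring $\{\psi,I-\psi\}$ on every register. A register is *clean* if the outcome is $\psi$, and is a *defect* otherwise. Let $Z$ be the random set of defects. We identify functions of $Z$ with the corresponding commuting operators. This measurement is used only in the analysis.

### 2.2 Gaussian Space

Let $\nu$ be the standard complex Gaussian measure on $\mathbb C^D$. For $g\sim\nu$ and a unit vector $\phi$, the variable $|\langle g|\phi\rangle|^2$ is exponential with mean one. The noise operator
$$(P_\tau f)(g)=\mathbf E_{w\sim\nu}\,f\big(e^{-\tau}g+\sqrt{1-e^{-2\tau}}\,w\big)$$
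is self-adjoint on $L^2(\nu)$.

**Fact 1 (Wiener chaos decomposition [Jan97, Chapter 4]).** There is a unitary identification
$$L^2(\nu)\cong\bigoplus_{k,k'\ge0}\mathrm{Sym}^k(\mathbb C^D)\otimes\mathrm{Sym}^{k'}(\mathbb C^D)$$
with the following two properties.

1. $P_\tau=e^{-\tau\hat N}$, where $\hat N$ equals $k+k'$ on the summand $(k,k')$.
2. For a unit vector $\phi$, let $Q_\phi$ project onto the functions that depend only on the component of $g$ orthogonal to $\phi$. Then $Q_\phi$ acts on the summand $(k,k')$ as $(I-\phi)^{\otimes k}\otimes(I-\bar\phi)^{\otimes k'}$.

Under this identification, $v^{\otimes k}\otimes\bar w^{\otimes k'}$ corresponds to the normalized Wick product of $\langle g|v\rangle^k\,\overline{\langle g|w\rangle}^{\,k'}$.

### 2.3 The Operator Logarithm

**Fact 2 ([Bha97, Chapter V]).** The logarithm is operator monotone and operator concave. In particular, for $H>0$, $G\ge0$ and an isometry $V$,
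$$\int_0^\infty(H+x)^{-1}G\,(H+x)^{-1}dx\ \ge\ \log(H+G)-\log H,\qquad V^\dagger(\log H)V\le\log(V^\dagger HV).$$
The integral is the derivative of the logarithm at $H$ in the direction $G$.

We also use that, for $A\ge0$ and $B>0$,
$$\operatorname{tr}\big[A(\log A-\log B)-A+B\big]\ge\|A^{1/2}-B^{1/2}\|_2^2.\tag{2}$$
To see this, expand both sides in eigenbases of $A$ and $B$, and apply $a\log(a/b)\ge2a-2\sqrt{ab}$ to each pair of eigenvalues.

### 2.4 Weak Cloning

A pure class is *$\gamma$-cloneable from $k$ copies* if one channel maps $\psi^{\otimes k}$ to a state of fidelity at least $\gamma$ with $\psi^{\otimes k+1}$, for every $\psi$ in the class. This property persists when $k$ increases. A union of $q$ such classes is $(\gamma/q)$-cloneable, by picking one of the $q$ channels at random.

**Lemma 1 (Boosting).** *For $\gamma,\epsilon\in(0,1)$ there is a constant $C$, independent of the dimension, such that every pure class $\mathcal S$ that is $\gamma$-cloneable from $k\ge1$ copies has $t_{\rm Cl}(\mathcal S,\epsilon)\le Ck$.*

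This combines the amplification of counterfeiters from [AC12] with the simulation of reflections from [JLS18]. Appendix A gives the proof.

## 3 Extracting States from Learners

Let $(\rho_\theta,\phi_\theta)_{\theta\in\Theta}$ be any family in which the $\rho_\theta$ are states on one finite-dimensional space and the $\phi_\theta$ are pure states on $\mathbb C^D$, with $D\ge2$.

**Definition 3 (Heavy outputs).** A *challenge* is a pair $(U,\Gamma)$, where $U$ is a Haar-random unitary on $\mathbb C^D$ and $\Gamma$ is independently distributed as $\|g\|^2$ for $g\sim\nu$. An answer $y\in[D]$ is *heavy* for $\phi$ if $|\langle y|U|\phi\rangle|^2\ge1/\Gamma$.

The threshold $1/\Gamma$ concentrates around $1/D$. We randomize it so that each vector $g_y=\sqrt\Gamma\,U^\dagger|y\rangle$ has distribution exactly $\nu$. The answer $y$ is then heavy if and only if $|\langle g_y|\phi\rangle|\ge1$.

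### 3.1 A List Version of Blackwell's Theorem

**Theorem 3 (Formal Statement of Theorem 2).** *Let $0<\eta<1$. Suppose that for every finitely supported prior on $\Theta$, a learner given $\rho_\theta$ and a random challenge can output an answer heavy for $\phi_\theta$ with probability at least $1/e+\eta$.*

*Then there is a channel that outputs two lists, each with $L=O(\eta^{-5}\log D)$ blocks of dimension $D$, such that*
$$a(\theta)+b(\theta)\ge\eta^2/32\qquad\text{for every }\theta\in\Theta.$$
*Here $a(\theta)$ is the probability that the first list contains $\phi_\theta$ on input $\rho_\theta$, and $b(\theta)$ is the probability that the second contains $\bar\phi_\theta$.*

*Proof.* Set
$$\xi=\eta/4,\qquad\tau_0=\xi^3/8,\qquad m=\lceil64\eta^{-2}\log D\rceil,\qquad L=\lceil m/\tau_0\rceil.$$
The channels with the stated output form a compact convex set, and $a(\theta)+b(\theta)$ is linear in the channel. By the minimax theorem and compactness, it suffices to achieve the bound on average over each finitely supported prior $\mu$.

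Fix $\mu$ and let $\sigma=\mathbf E_\mu\rho_\theta$. We restrict the input space to the support of $\sigma$, so that $\sigma>0$.

**The answer as a Gaussian vector.** Let $(M_y^{U,\Gamma})_y$ be an optimal POVM for the challenge $(U,\Gamma)$. Only finitely many score tables occur on $\operatorname{supp}\mu\times[D]$, so this choice can be made measurably. The operator-valued measure
$$B\mapsto\mathbf E_{U,\Gamma}\sum_y\mathbf 1[g_y\in B]\,M^{U,\Gamma}_y$$
is bounded by $D\,\nu(B)I$. It therefore has a density $M(g)$ with
$$0\le M(g)\le DI,\qquad\mathbf E_{g\sim\nu}M(g)=I.$$
When this POVM is measured on $\rho_\theta$ with $\theta\sim\mu$, the outcome satisfies $|\langle g|\phi_\theta\rangle|\ge1$ with probability at least $1/e+\eta$.

**Adding noise.** By self-adjointness, the density $P_\tau M$ describes measuring $M$ and then replacing $g$ by $e^{-\tau}g+\sqrt{1-e^{-2\tau}}\,w$. Let
$$B_\theta=\{g:|\langle g|\phi_\theta\rangle|\ge1-\xi\},\qquad\nu_0=\nu(B_\theta)=e^{-(1-\xi)^2}\le1/e+\xi.$$
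Suppose $\tau\le\tau_0$. A heavy outcome can leave $B_\theta$ only if $\sqrt{2\tau}\,|\langle w|\phi_\theta\rangle|>\xi/2$. By Markov's inequality, this has probability at most $8\tau/\xi^2\le\xi$. Hence the outcome of $P_\tau M$ satisfies
$$\Pr[g\in B_\theta]\ge\nu_0+\eta/2.\tag{3}$$

**Bounding the number of particles.** For $j=0,\dots,m$, define
$$F_j(g)=\sigma^{1/2}(P_{j/L}M)(g)\,\sigma^{1/2},\qquad\Psi_j(g)=F_j(g)^{1/2},\qquad H_j=\mathbf E_\nu\operatorname{tr}(F_j\log F_j).$$
Since $\mathbf E_\nu F_j=\sigma$, each $\Psi_j$ is a unit vector in the space of matrix-valued $L^2$ functions with the Hilbert–Schmidt norm.

Convexity gives $H_m\ge\operatorname{tr}\sigma\log\sigma$. Since $F_0\le D\sigma$, operator monotonicity gives $H_0\le\operatorname{tr}\sigma\log\sigma+\log D$. So some $j<m$ satisfies
$$H_j-H_{j+1}\le(\log D)/m\le\eta^2/64.$$

Fix this $j$, and let $g,g'$ be standard Gaussian vectors with correlation $e^{-1/L}$. Then $\mathbf E[F_j(g)\mid g']=F_{j+1}(g')$. This matrix is positive definite, because the conditional law of $g$ is equivalent to $\nu$. Therefore
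$$\begin{aligned}H_j-H_{j+1}&=\mathbf E\operatorname{tr}\big[F_j(g)\big(\log F_j(g)-\log F_{j+1}(g')\big)\big]\\&\overset{(a)}\ge\mathbf E\,\|\Psi_j(g)-\Psi_{j+1}(g')\|_2^2\\&\overset{(b)}\ge\|\Psi_j\|^2-\|P_{1/L}\Psi_j\|^2\\&\overset{(c)}\ge(1-e^{-2})\,\big\|\mathbf 1[\hat N>L]\,\Psi_j\big\|^2.\end{aligned}$$
Step (a) is Eq. (2), with $\mathbf E\operatorname{tr}F_j=\mathbf E\operatorname{tr}F_{j+1}$. Step (b) holds because conditional expectation is the best mean-square predictor of $\Psi_j(g)$ from $g'$. Step (c) is Fact 1. We conclude that
$$\big\|\mathbf 1[\hat N>L]\,\Psi_j\big\|^2\le\eta^2/32.\tag{4}$$

**The extractor.** Define a map $V$ from the input space to its tensor product with $L^2(\nu)$ by
$$(Vv)(g)=\Psi_j(g)\,\sigma^{-1/2}v.$$
We have $\|(Vv)(g)\|^2=\langle v|(P_{j/L}M)(g)|v\rangle$. So $V$ is an isometry, and measuring $g$ after $V$ implements $P_{j/L}M$.

Let $\omega_\theta$ be the reduced state of $V\rho_\theta V^\dagger$ on $L^2(\nu)$. The extractor prepares $\omega_\theta$ and measures the indices $(k,k')$ of Fact 1. If $k+k'\le L$, it outputs the two symmetric tensor factors as its two lists, padded to size $L$. Otherwise it outputs a fixed state.

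Since $V\sigma^{1/2}=\Psi_j$, Eq. (4) says that $k+k'>L$ has probability at most $\eta^2/32$, on average over $\theta$.

The event $B_\theta$ is independent, under $\nu$, of the component of $g$ orthogonal to $\phi_\theta$. Thus $\|\mathbf 1_{B_\theta}Q_{\phi_\theta}\|^2=\nu_0$. Split a purification of $\omega_\theta$ according to $Q_{\phi_\theta}$ and $I-Q_{\phi_\theta}$. The triangle inequality, in mean square over $\theta$, gives
$$\sqrt{\Pr[g\in B_\theta]}\le\sqrt{\nu_0}+\sqrt{\mathbf E_\theta\operatorname{tr}\big[\omega_\theta(I-Q_{\phi_\theta})\big]}.$$
As $j/L\le\tau_0$, Eq. (3) applies, and the last expectation is at least $(\eta/4)^2$. By Fact 1, $I-Q_{\phi_\theta}$ is exactly the event that the first factor contains $\phi_\theta$ or the second contains $\bar\phi_\theta$. Hence
$$\mathbf E_\theta[a(\theta)+b(\theta)]\ge\eta^2/16-\eta^2/32=\eta^2/32.\qquad\square$$

**Remark 1 (The list size is optimal).** Let $\rho_\theta$ be independent of $\theta$, and let $|\phi_\theta\rangle=|\theta\rangle$ for $1\le\theta\le q=\lfloor\frac14\log D\rfloor$. By Gram–Schmidt, with high probability the first $q$ columns of $\sqrt\Gamma U$ are entrywise within $o(1)$ of a matrix of independent Gaussians. Since $De^{-2q}\to\infty$, with high probability some answer is heavy for all $\theta$ at once. But lists that do not depend on $\theta$ satisfy $\sum_\theta(a(\theta)+b(\theta))\le2L$. So $L=\Omega(\log D)$ is necessary.

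### 3.2 From Small Jumps to Lists

**Lemma 2.** *Measuring $U|\phi\rangle$ in the computational basis gives a heavy answer with probability at least $2/e-3/(eD)$, on average over the challenge.*

The calculation is in Appendix A.

**Corollary 1.** *For each $\delta\in(0,1/e)$ there are constants $c\in(0,1)$ and $s_0$ with the following property. Let $\mathcal S$ be a pure $n$-qubit class with $\delta^\star(\mathcal S,s)\le\delta$ for some $s\ge s_0$. Then a channel $\mathcal E_s$ maps $s$ registers to two lists of $L_s=O_\delta(ns)$ blocks, each of $s+1$ registers, such that*
$$a_s(\psi)+b_s(\psi)\ge2c\qquad\text{for all }\psi\in\mathcal S.$$
*Here $a_s(\psi)$ is the probability that the first list of $\mathcal E_s(\psi^{\otimes s})$ contains $\psi^{\otimes s+1}$, and $b_s(\psi)$ is the probability that the second contains $\bar\psi^{\otimes s+1}$.*

*Proof.* Let $D=2^{n(s+1)}$ and $\eta=(1/e-\delta)/2$. Each prior and each challenge define a learning task, namely to output an answer heavy for $\psi^{\otimes s+1}$. By Lemma 2, the average of $p_s$ over challenges is at least $2/e-3/(eD)-\delta$. This is at least $1/e+\eta$ once $s_0$ is large enough. Apply Theorem 3, with $c=\eta^2/64$. $\square$

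## 4 Cloning from Lists

**Theorem 4 (Formal Statement of Theorem 1, Point 1).** *For all $\delta\in(0,1/e)$ and $\epsilon\in(0,1)$ there is a constant $C$ such that every class $\mathcal S$ of pure $n$-qubit states satisfies the following.*

1. *If $\delta^\star(\mathcal S,s)\le\delta$ for all $s\ge t$, where $t\geq 1$, then*
$$t_{\rm Cl}(\mathcal S,\epsilon)\le C\,(t+\log n)\log^4(2nt).$$
2. *If the states have real amplitudes and $\delta^\star(\mathcal S,t)\le\delta$ for a single $t\ge C\log(2n)$, then*
$$t_{\rm Cl}(\mathcal S,\epsilon)\le C\,t\log(2nt).$$

We first show how to select from a list, then treat conjugates, and finally prove the theorem. None of the channels and instruments below depends on the unknown state $\psi$.

### 4.1 Selection with Reference Copies

Consider a system of finitely many registers. Let $(X_\alpha)_\alpha$ be a finite family of sets of at most $m$ registers each, with weights $w_\alpha\ge0$. For a set $\mathcal A$ of indices and $\kappa\in(0,1]$, define
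$$h_{\mathcal A}(Z)=\sum_{\alpha\in\mathcal A}w_\alpha\mathbf 1[X_\alpha\cap Z=\emptyset],\qquad\tilde h(Z)=\sum_\alpha w_\alpha\,\kappa^{|X_\alpha\cap Z|}.$$
Write $h$ for $h_{\mathcal A}$ when $\mathcal A$ contains all indices.

**Lemma 3 (Selection).** *Suppose that $R\ge m/\kappa$ and that $1+\tilde h(Z)\le(1+\epsilon)(1+h(Z))$ for every $Z$. Then there is an instrument, acting on $R$ reference registers and the system, that returns an index $\alpha$ or fails. On every input $\psi^{\otimes R}\otimes\omega$, and for every $\mathcal A$, it satisfies*
$$\Pr\big[\alpha\in\mathcal A,\text{ and the references and }X_\alpha\text{ end up clean}\big]\ge\frac12\,\mathbf E\,\frac{h_{\mathcal A}(Z)}{1+h(Z)}-\epsilon,$$
*where $Z$ is the defect set of $\omega$.*

*Proof.* Let $\Pi_\alpha$ project onto the symmetric subspace of the references together with $X_\alpha$. Put $H=I+\sum_\alpha w_\alpha\Pi_\alpha$, and define
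$$\Phi_\alpha(Y)=w_\alpha\int_0^\infty\Pi_\alpha(H+x)^{-1}\,Y\,(H+x)^{-1}\Pi_\alpha\,dx.$$
These maps are completely positive, and $\sum_\alpha\Phi_\alpha^\dagger(I)=(H-I)H^{-1}\le I$. Adding a failure outcome gives an instrument.

Let $C_\alpha\le\Pi_\alpha$ be the projector onto the event that the references and $X_\alpha$ are clean. Set
$$G_{\mathcal A}=\sum_{\alpha\in\mathcal A}w_\alpha C_\alpha=\psi^{\otimes R}\otimes h_{\mathcal A},\qquad G=\psi^{\otimes R}\otimes h.$$
Then $H\ge I+G$. By Fact 2, the effect $E$ of the event in the lemma satisfies
$$E=\int_0^\infty(H+x)^{-1}G_{\mathcal A}(H+x)^{-1}dx\ \ge\ \log(I+G+G_{\mathcal A})-\log H.\tag{5}$$

Let $V$ be the isometry that appends $|\psi\rangle^{\otimes R}$, and let $P=VV^\dagger$. Both $P$ and $\Pi_\alpha$ preserve the number $J$ of defects among the references and $X_\alpha$. In a symmetric state with $J$ defects, their positions are uniformly random. So on this sector
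$$\Pi_\alpha P\,\Pi_\alpha=\frac{\binom{|X_\alpha|}{J}}{\binom{R+|X_\alpha|}{J}}\,\Pi_\alpha\le\kappa^J\,\Pi_\alpha.$$
The operator $P\Pi_\alpha P$ has the same norm on the sector. Hence $V^\dagger\Pi_\alpha V\le\kappa^{|X_\alpha\cap Z|}$, and so $V^\dagger HV\le1+\tilde h$.

Compressing Eq. (5) by $V$ and using Fact 2 again gives
$$V^\dagger EV\ge\log(1+h+h_{\mathcal A})-\log(1+\tilde h)\ge\log\Big(1+\frac{h_{\mathcal A}}{1+h}\Big)-\epsilon.$$
Finally, $\log(1+x)\ge x/2$ on $[0,1]$. $\square$

Now consider a list of $L\ge2$ blocks with $\ell$ registers each. Let $J_i$ be the number of defects in block $i$. For a set $\mathcal I$ of blocks, define
$$N_{\mathcal I}=|\{i\in\mathcal I:J_i=0\}|,\qquad W=\sum_{i=1}^L4^{-J_i}.$$
Thus $W$ is a soft count of the nearly clean blocks.

**Lemma 4 (Locate or harvest).** *Let $r\ge2$ be an integer, let $\epsilon\in(0,1)$, and assume*
$$\ell\ge\max\{8,\ 2\log_2(2L)\}.\tag{6}$$
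*There are two procedures, each using $R=O_\epsilon(r^2\ell\log L)$ reference copies of $\psi$, with the following guarantees.*

1. **Locate** *returns a block index or fails. For every $\mathcal I$, it returns some $i\in\mathcal I$, with block $i$ and the references clean, with probability at least $\frac12\mathbf E\frac{N_{\mathcal I}}{1+2W}-\epsilon$.*
2. **Harvest** *outputs $R+\lceil r\ell/2\rceil$ registers. They are all clean with probability at least $\frac1{16}\Pr[W\ge r]-\epsilon$.*

*Proof.* Put $j=\log_2(2L^r/\epsilon)$, $\kappa=\epsilon/(12j)$ and $R=\lceil r\ell/\kappa\rceil$.

For $q\in\{1,r\}$, let $\mathcal F_q$ consist of all pairs $(B,X)$, where $B$ is a set of $q$ blocks and $X$ is a subset of their registers. Give this pair the register set $X$ and the weight $(3/4)^{|X|}(1/4)^{q\ell-|X|}$. With $J_B=\sum_{i\in B}J_i$, the family has
$$h=\sum_B4^{-J_B},\qquad\tilde h=\sum_B4^{-J_B}(1+3\kappa)^{J_B}.$$
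If $J_B\le j$, then $(1+3\kappa)^{J_B}\le e^{\epsilon/4}\le1+\epsilon/2$. The remaining terms of $\tilde h$ sum to at most $L^r2^{-j}=\epsilon/2$. Thus
$$\tilde h\le(1+\epsilon/2)\,h+\epsilon/2.\tag{7}$$

For Locate, take $\mathcal F_1$, which has $h=W$, and add each whole block with weight one. Write $N=N_{[L]}\le W$. The new sets add $N$ to $h$. Since $\kappa^J\le4\kappa\cdot4^{-J}$ for $J\ge1$, they add at most $N+\epsilon W/2$ to $\tilde h$. So Lemma 3 applies, with $h\le2W$. Let $\mathcal A$ consist of the added blocks in $\mathcal I$, and treat outcomes in $\mathcal F_1$ as failures. This proves point 1.

For Harvest, apply Lemma 3 to $\mathcal F_r$ with $\mathcal A=\{(B,X):|X|\ge r\ell/2\}$. Output the references and $\lceil r\ell/2\rceil$ registers of $X$. Here $h=e_r$, the $r$-th elementary symmetric polynomial of the numbers $4^{-J_i}\in[0,1]$. These polynomials satisfy $(q+1)e_{q+1}\ge(W-q)e_q$, so $W\ge r$ implies $h\ge1$. Moreover,
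$$h_{\mathcal A}=\sum_B4^{-J_B}\Pr\big[\mathrm{Bin}(r\ell-J_B,\tfrac34)\ge r\ell/2\big].$$
If $J_B\le r\ell/4$, the binomial has mean at least $9r\ell/16\ge r\ell/2+1$. Its median is within one of its mean, so the probability is at least $1/2$. By Eq. (6), the other sets $B$ contribute at most $L^r2^{-r\ell/2}\le1/2$ to $h$.

Hence $h_{\mathcal A}\ge(h-\frac12)/2$. This gives $h_{\mathcal A}/(1+h)\ge1/8$ whenever $W\ge r$, which proves point 2. $\square$

**Corollary 2.** *Assume Eq. (6), and suppose the list contains $\psi^{\otimes\ell}$ with probability at least $c$. Then a channel acting on the list and $R=O_c(\ell\log L)$ copies of $\psi$ outputs $\psi^{\otimes R+\ell}$ with fidelity at least $c/64$.*

*Proof.* Take $r=2$ and $\epsilon=c/64$, and run Locate or Harvest with probability $1/2$ each. The fidelity is at least
$$\tfrac1{20}\Pr[N_{[L]}\ge1,\ W<2]+\tfrac1{32}\Pr[W\ge2]-\epsilon\ \ge\ c/32-\epsilon.\qquad\square$$

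### 4.2 Removing the Complex Conjugate

The next lemma shows that a catalyst need only be available with constant fidelity, even if preparing it consumes the whole input.

**Lemma 5 (Borrowing a catalyst).** *Let $\mathcal P$ be a channel from $m$ registers to a system $X$. Let $\mathcal C$ be a channel from $X$ to $X$ and one extra register. Suppose that for each $\psi\in\mathcal S$ there is a pure state $\chi$ on $X$ with*
$$\operatorname{tr}\big[\chi\,\mathcal P(\psi^{\otimes m})\big]\ge\gamma>0,\qquad\operatorname{tr}\big[(\chi\otimes\psi)\,\mathcal C(\chi)\big]\ge1-2^{-17}\gamma^6.$$
*Then $\mathcal S$ is $(\gamma^2/4)$-cloneable from $m$ copies.*

*Proof.* Let $V$ and $V'$ be Stinespring isometries of $\mathcal P$ and $\mathcal C$, and put $\beta=\gamma/4$. The cloner draws $j\ge1$ with probability $\beta(1-\beta)^{j-1}$. It applies $V$, then applies $V'$ to $X$ a total of $j$ times, and then applies a channel that has $V^\dagger$ as a Kraus operator. It outputs the $m$ resulting registers and one of the $j$ extra registers.

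Fix $\psi$. By assumption, there is a unit vector $|e\rangle$ in the environment of $V'$ such that the contraction $T=(\langle\psi|\otimes\langle e|)V'$ on $X$ satisfies $\langle\chi|T|\chi\rangle\ge1-2^{-17}\gamma^6$. Thus $\|T|\chi\rangle-|\chi\rangle\|\le\gamma^3/256$.

Let $|\Omega\rangle=V|\psi\rangle^{\otimes m}$. Projecting each extra register and its environment onto $|\psi\rangle|e\rangle$ shows that the fidelity, given $j$, is at least $|\langle\Omega|T^j|\Omega\rangle|^2$.

Let $A$ be the Hermitian part of
$$\sum_{j\ge0}\beta(1-\beta)^jT^j=\beta\big(I-(1-\beta)T\big)^{-1}.$$
The series shows that $A\le I$. Also $A\ge0$, because $I-(1-\beta)T$ has positive Hermitian part, and hence so does its inverse.

Since $\|T^j|\chi\rangle-|\chi\rangle\|\le j\gamma^3/256$, we have $\langle\chi|A|\chi\rangle\ge1-\gamma^2/64$. Therefore $\|(I-A)|\chi\rangle\|\le\gamma/8$. So $A$ differs from $\chi+(I-\chi)A(I-\chi)$ by at most $\gamma/4$ in norm, which gives $A\ge\chi-\frac\gamma4I$.

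It follows that $\langle\Omega|A|\Omega\rangle\ge3\gamma/4$. The term $j=0$ contributes $\gamma/4$, so $\mathbf E_j|\langle\Omega|T^j|\Omega\rangle|\ge\gamma/2$. Jensen's inequality completes the proof. $\square$

We next produce the catalyst. From here on, implicit constants may depend on $\delta$, and $c$, $\mathcal E_s$, $L_s$ are as in Corollary 1. Put $\beta=c^3/1000$. Given $k$, define
$$K=\lceil C_1\log(2nk)\rceil,\qquad s=(2K+1)k.\tag{8}$$
Choose the constant $C_1$ so that $L_s(2/3)^{\beta K}\le\beta$ for all $n$ and $k$. This is possible because $L_s=O(nKk)$.

> **Algorithm 1: Testing a conjugate list**
>
> **Input:** $s+R$ copies of $\psi$, and a mode, *clone* or *conjugate*.
>
> 1. Apply $\mathcal E_s$ to $s$ copies and keep the second list. Drop one register from each block, and cut the rest into $2K+1$ segments of $k$ registers.
> 2. Apply one uniformly random permutation to the segments of all blocks. In each block, call the first $K$ segments *witnesses*, the next $K$ *test segments*, and the last one the *spare*.
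> 3. Apply $\bar{\mathcal E}_k$ to every test segment and keep the second lists. Together they form a *long list* of $KL_sL_k$ blocks of $k+1$ registers. Let $\mathcal I_i$ be the part that comes from block $i$ of step 1.
> 4. In clone mode, run Harvest on the long list and output $s+R+1$ of its registers. In conjugate mode, run Locate, and output the spare of block $i$ if the index lies in $\mathcal I_i$. Both use $r=6K$, error $\beta$, and the other $R$ copies as references.

Harvest provides enough registers, since $3K(k+1)\ge s+1$. Lemma 4 requires $R=O(k\log^3(2nk))$. The long list satisfies Eq. (6) once $k\ge C_2\log(2n)$, for a large enough constant $C_2$.

**Proposition 1.** *Let $k\ge C_2\log(2n)$, and suppose that $b_k(\psi)\ge c$ and $b_s(\psi)\ge c$. Then clone mode outputs $\psi^{\otimes s+R+1}$ with fidelity at least $c^2/200$, or conjugate mode outputs $\bar\psi^{\otimes k}$ with fidelity at least $c^2/200$.*

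*Proof.* Call a segment *good* if the measurement $\{\bar\psi^{\otimes k},I-\bar\psi^{\otimes k}\}$ gives its first outcome, and *bad* otherwise. The algorithm never touches the witnesses, so we may assume they are measured in this way. Let $\mathcal G$ be the event that some block has only good witnesses, and let $i^*$ be the first such block. Then $\Pr[\mathcal G]\ge b_s(\psi)\ge c$.

We claim that after step 2, for each fixed non-witness position $u$,
$$\Pr[\mathcal G,\text{ and segment }u\text{ of block }i^*\text{ is bad}]\le2\beta.\tag{9}$$
To compute this probability, we may measure all segments before permuting them. A block with $b$ bad segments has only good witnesses with probability at most $\big(\frac{K+1}{2K+1}\big)^b\le(2/3)^b$. So, except with probability $L_s(2/3)^{\beta K}\le\beta$, every block with only good witnesses has at most $\beta K$ bad segments. Given the witness positions, $i^*$ is determined, and segment $u$ is uniform among the other $K+1$ segments. This proves Eq. (9).

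Conditioned on $\mathcal G$, each test segment of block $i^*$ is therefore within trace distance $\sqrt{2\beta/c}\le c/2$ of $\bar\psi^{\otimes k}$. On that exact input, the second list of $\bar{\mathcal E}_k$ contains $\psi^{\otimes k+1}$ with probability $b_k(\psi)\ge c$.

Let $N^*$ count the test segments of block $i^*$ whose list has a clean block, with $N^*=0$ outside $\mathcal G$. Then $N^*\le K$, and $N^*\le N_{\mathcal I_{i^*}}$ on $\mathcal G$. By linearity of expectation, $\mathbf EN^*\ge c^2K/2$.

Let $W$ be the soft count of the long list. If $\Pr[W\ge6K]\ge c^2/4$, then Harvest succeeds with probability at least $c^2/64-\beta\ge c^2/200$. Otherwise,
$$\mathbf E\,\frac{N^*}{1+2W}\ge\frac{c^2K/2-c^2K/4}{1+12K}\ge\frac{c^2}{52}.$$
Apply the guarantee for Locate conditionally on each value of $i^*$. It returns an index in $\mathcal I_{i^*}$ with probability at least $c^2/104-\beta$. The spares are untouched, so Eq. (9) still holds for them. Hence conjugate mode has fidelity at least $c^2/104-3\beta\ge c^2/200$. $\square$

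### 4.3 Proof of Theorem 4

Call a class *weakly cloneable* if it is $\gamma$-cloneable for some $\gamma>0$ depending only on $\delta$. Let
$$\lambda=\log(2nt),\qquad t_1=\max\{t,\lceil C_3\log(2n)\rceil\}.$$
Choose $C_3\ge C_2$ so large that $t_1\ge s_0$, and that Eq. (6) holds with $\ell=j+1$ and $L=2L_j$ for all $j\ge t_1$.

**Real states.** In point 2 we may assume $t=t_1$. Since $\bar\psi=\psi$, the two lists of $\mathcal E_t$ together contain $\psi^{\otimes t+1}$ with probability at least $c$. By Corollary 2, we can turn $t+R$ copies into $t+1+R$ with fidelity $c/64$, where $R=O(t\lambda)$. Lemma 1 proves point 2.

**States that appear in a first list.** We turn to point 1. For $j\ge t_1$, let
$$\mathcal S_j=\{\psi\in\mathcal S:a_j(\psi)\ge c\}.$$
By Corollary 2, $\mathcal S_j$ is weakly cloneable from $O(j\log(2nj))$ copies. By Corollary 1, every $\psi\in\mathcal S\setminus\mathcal S_j$ has $b_j(\psi)\ge c$.

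**Cloning a state together with its conjugate.** Let $\psi\in\mathcal S\setminus\mathcal S_{t_1}$, and suppose we hold $t_1+R$ copies of $\psi\otimes\bar\psi$, with $R=O(t_1\lambda)$. We run two procedures on disjoint registers.

- Apply $\mathcal E_{t_1}$ to $\psi^{\otimes t_1}$, and apply Corollary 2 to the second list with references $\bar\psi^{\otimes R}$.
- Apply $\bar{\mathcal E}_{t_1}$ to $\bar\psi^{\otimes t_1}$, and apply Corollary 2 to the second list with references $\psi^{\otimes R}$.

Together they produce $(\psi\otimes\bar\psi)^{\otimes t_1+R+1}$ with fidelity at least $(c/64)^2$.

Put $\gamma=c^2/200$. By Lemma 1, there is an integer $k$ with $t_1\le k=O(t_1\lambda)$ such that these states $\psi\otimes\bar\psi$ can be cloned from $k$ copies with error $2^{-17}\gamma^6$. Discarding the new copy of $\bar\psi$ gives a channel $\mathcal C$ as in Lemma 5, with catalyst $\chi=(\psi\otimes\bar\psi)^{\otimes k}$.

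**The remaining states.** Define $s$ from this $k$ by Eq. (8), and let
$$\mathcal S'=\mathcal S\setminus(\mathcal S_{t_1}\cup\mathcal S_k\cup\mathcal S_s).$$
Here $\log(2ns)=O(\lambda)$ and $s=O(t_1\lambda^2)$. Algorithm 1 uses $O(k\lambda^3)=O(t_1\lambda^4)$ copies.

Proposition 1 splits $\mathcal S'$ into two classes. On the first, clone mode is a weak cloner. On the second, conjugate mode and $k$ further copies of $\psi$ prepare $\chi$ with fidelity at least $\gamma$. Lemma 5 then shows that the second class is weakly cloneable too.

We have covered $\mathcal S$ by five classes, each weakly cloneable from $O(t_1\lambda^4)$ copies. So $\mathcal S$ is weakly cloneable from that many copies. A final application of Lemma 1 proves point 1. $\square$

## Appendix A: Deferred Proofs

*Proof of Lemma 1.* Dilate the weak cloner to a unitary $U$ with an ancilla in state $|0\rangle$. Let
$$P_0=\psi^{\otimes k}\otimes|0\rangle\langle0|,\qquad P_1=\psi^{\otimes k+1}\otimes I.$$
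The vector $U|\psi\rangle^{\otimes k}|0\rangle$ has weight at least $\gamma$ in the range of $P_1$. For each $m$, fixed-point search [Gro05] gives a fixed sequence of gates $U^{\pm1}$, $e^{\pm i\pi P_0/3}$ and $e^{\pm i\pi P_1/3}$ whose output has weight at most $(1-\gamma)^{3^m}$ outside this range. The sequence has fewer than $3^m$ phase gates. Choose $m$ so that the weight is at most $\epsilon^2/4$.

We simulate the phase gates with $q$ spare blocks in state $\psi^{\otimes k+1}$. Replace $P_1$ by the projector onto vectors invariant under permutations of the working block and the $q$ spare blocks. This projector fixes vectors whose working block is $|\psi\rangle^{\otimes k+1}$. If the working block is orthogonal to that state, it shrinks the norm by a factor $\sqrt{q+1}$. So, when the spare blocks are intact, the simulated gate differs from the ideal one by at most $2/\sqrt{q+1}$ in norm. The same construction handles $P_0$, using $k$ registers of each spare block and controlling on the ancilla being $|0\rangle$.

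The ideal circuit leaves the spare blocks intact. By a hybrid argument, the total simulation error is at most $2\cdot3^m/\sqrt{q+1}$. This is at most $\epsilon/2$ for some $q=q(\gamma,\epsilon)$. Outputting the working block and all spare blocks gives a cloner from $k+q(k+1)$ copies with error at most $\epsilon$. $\square$

*Proof of Lemma 2.* For $g\sim\nu$, put $x=|\langle g|\phi\rangle|^2$ and $x'=\|g\|^2-x$. These variables are independent, and $\mathbf Ex'=D-1$. Since each $g_y$ has law $\nu$, the success probability is
$$D\,\mathbf E\,\frac{x\,\mathbf 1[x\ge1]}{x+x'}\ \ge\ \mathbf E\,\frac{x\,\mathbf 1[x\ge1]}{1+(x-1)/D}\ \ge\ \int_1^\infty x\Big(1-\frac{x-1}D\Big)e^{-x}dx=\frac2e-\frac3{eD}.$$
The first inequality is Jensen's inequality in $x'$. $\square$

## Appendix B: No-Go Theorem for Mixed States

**Theorem 5 (Formal Statement of Theorem 1, Point 2).** *There are constants $c_0,C_0>0$ such that, for all large $n$, some finite class $\mathcal S$ of mixed $n$-qubit states satisfies*

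1. $\delta^\star(\mathcal S,t)\le C_0\,(t^{-1/2}+n^{-1})$ *for all* $t\ge1$*, and*
2. $\epsilon^\star_{\rm Cl}(\mathcal S,t,t+1)\ge0.99$ *for all* $t\le c_0\,n/\log n$.

We use four standard inequalities. In the first two, $X_1,\dots,X_N$ are independent random $D\times D$ matrices with $0\le X_i\le I$.

- **Matrix Chernoff** [Tro15, Theorem 5.1.1]. For $x>0$, we have $\mathbf E\|\sum X_i\|\le\frac{e^x-1}{x}\|\sum\mathbf EX_i\|+\frac{\log D}x$.
- **Matrix Hoeffding** [Tro12]. We have $\Pr[\|\sum(X_i-\mathbf EX_i)\|\ge x]\le2De^{-x^2/(8N)}$.
- **Haar concentration** [MM13]. A function of independent Haar unitaries on $\mathbb C^d$ that is $a$-Lipschitz in the joint Hilbert–Schmidt norm exceeds its mean by $x$ with probability at most $e^{-\Omega(dx^2/a^2)}$.
- **Quantum union bound** [Gao15]. Suppose the $i$-th of several two-outcome projective tests gives its designated outcome on $\rho$ with probability $1-\epsilon_i$. Applied in sequence, they all do so with probability at least $1-4\sum\epsilon_i$.

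*Proof of Theorem 5.* Let $d=2^{n-1}$ and $N=\lfloor d^{1/4}\rfloor$, and let $q$ be the power of two in $[n^6,2n^6)$. For $\theta\in[N]$ and $b\in\{1,2\}$, draw independent Haar unitaries $U_{\theta,b}$ on $\mathbb C^d$. Let $P_{\theta,b}$ project onto the first $d/q^b$ columns of $U_{\theta,b}$. The class consists of the states
$$\rho_\theta=\frac12\sum_{b\in\{1,2\}}|b\rangle\langle b|\otimes\frac{q^b}{d}P_{\theta,b}.$$
Measuring the flags $b$ of $t$ copies loses no information. It gives a uniform word $w\in\{1,2\}^t$ and leaves the state
$$\sigma_{\theta,w}=q^{|w|}d^{-t}\,\Pi_{\theta,w},\qquad\text{where }\ \Pi_{\theta,w}=\bigotimes_iP_{\theta,w_i}\ \text{ and }\ |w|=\sum_iw_i.$$

The vectors $|b\rangle\otimes U_{\theta,b}|j\rangle$ with $1\le j\le d/q^b$ form a basis of the support of $\rho_\theta$. Let $E_{\theta,t}$ project onto the span of all tensor products of $t+1$ *distinct* vectors from this basis. Put
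$$X_{\theta,t}=(2d\,\bar\rho_\theta/q^2)^{\otimes t}\otimes E_{\theta,t},$$
so that $0\le X_{\theta,t}\le I$.

**Properties of the random class.** With probability $1-o(1)$, the following all hold.

- **(P1)** $\operatorname{tr}(\Pi_{\theta',w}\sigma_{\theta,w})\le2q^{-|w|}$ for all $\theta\ne\theta'$ and all words of length at most $n$.
- **(P2)** $\|\sum_{\theta\in A}\Pi_{\theta,w}\|\le(1+\frac2n)|A|\,q^{-|w|}+2n^3$ for all $A\subseteq[N]$ and all words of length at most $n+1$.
- **(P3)** $\|\frac1N\sum_\theta X_{\theta,t}-\mathbf EX_{1,t}\|\le N^{-1/3}$ for all $t\le n$.

For (P1), the function $\operatorname{tr}(P_{\theta',b}P_{\theta,b})$ has mean $d/q^{2b}$ and is $O(\sqrt d)$-Lipschitz. By Haar concentration and a union bound, it is at most $1+\frac1{2n}$ times its mean for all pairs. Multiplying over the letters of $w$ gives (P1).

For (P2), let $P$ be a Haar-random projector of rank $r$, and let $j\le n+1\le r$. The operator $\mathbf EP^{\otimes j}$ is a scalar on each Schur–Weyl block. By the hook-content formula, the scalar is $\prod\frac{r+z}{d+z}$, where $z$ runs over the contents of the $j$ boxes of the Young diagram. This is at most $((r+j)/d)^j$. Hence $\|\mathbf E\Pi_{\theta,w}\|\le(1+2^{-\Omega(n)})q^{-|w|}$.

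Matrix Chernoff with $x=1/n$ now bounds the mean of the norm in (P2) by $(1+\frac2n)|A|q^{-|w|}+n^3$. The norm is $O(n\sqrt N)$-Lipschitz, so it exceeds its mean by one with probability $e^{-\Omega(d/(n^2N))}$. A union bound over the at most $2^{N+n+2}$ pairs $(A,w)$ gives (P2).

Property (P3) follows from matrix Hoeffding, as the dimension is $2^{O(n^2)}$. Fix a class with all three properties.

**The jumps are small.** It suffices to simulate any measurement on $t+1$ copies from $t$ copies, for every $\theta$, with total variation error $O(t^{-1/2}+n^{-1})$.

First let $t\le n$. Fix a flag word $w'$ of length $t+1$, and let $(M_y)$ be the measurement conditioned on $w'$. Write $\pi_\theta(y)=\operatorname{tr}(M_y\sigma_{\theta,w'})$ and $\pi_0(y)=\operatorname{tr}(M_y)/d^{t+1}$. For each $y$, apply (P2) to the set of $\theta$ with $\pi_\theta(y)>(1+\frac2n)\pi_0(y)$. This gives
$$\sum_\theta\Big(\pi_\theta(y)-(1+\tfrac2n)\pi_0(y)\Big)_+\le2n^3q^{|w'|}\,\pi_0(y).$$
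Summing over $y$ shows that the set $B=\{\theta:\mathrm d_{\rm TV}(\pi_\theta,\pi_0)>3/n\}$ has at most $2n^4q^{|w'|}$ elements.

Suppose we hold $\sigma_{\theta,w}$, where $w$ has length $t$ and $|w|=|w'|+1$. Test the projectors $\Pi_{\theta',w}$ for $\theta'\in B$ in sequence. Sample from $\pi_{\theta'}$ for the first accepted $\theta'$, or from $\pi_0$ if none is accepted. By (P1) and the quantum union bound, some test errs with probability at most $8|B|q^{-|w|}\le16/n^2$. So we sample from $\pi_\theta$ with error $O(1/n)$.

For uniform words, $|w|$ has law $t+\mathrm{Bin}(t,\frac12)$, and $|w'|+1$ has law $t+2+\mathrm{Bin}(t+1,\frac12)$. These laws are within total variation distance $O(t^{-1/2})$. So we can couple $w$ and $w'$ such that $|w|=|w'|+1$, except with that probability. The simulator measures $w$, samples $w'$ from the coupling, and proceeds as above.

For $t>n$, run the sequential tests for all $\theta'\in[N]$ on the first $n$ copies. They identify $\theta$ with error at most $8Nq^{-n}\le1/n$. This proves point 1.

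**Cloning is hard.** Let $t\le n$. Every eigenvalue of $\rho_\theta$ is at most $q^2/d$, so
$$\operatorname{tr}(E_{\theta,t}\,\rho_\theta^{\otimes t+1})\ge1-(t+1)^2q^2/d=1-o(1).$$

We claim that every fixed channel $\Lambda$ satisfies $\mathbf E\operatorname{tr}[E_{1,t}\,\Lambda(\rho_1^{\otimes t})]\le1/q$, where the average is over fresh Haar unitaries. Multiply each unitary on the right by an independent uniform permutation matrix, which preserves its law, and condition on the original unitaries. The two supports are now uniformly random subsets of fixed bases, and the input consists of $t$ classical samples from them.

Measure the output in these bases. To pass the test $E_{1,t}$, it must show $t+1$ distinct vectors, so one of them is absent from the input. Given the input, the first such vector lies in the support with probability at most $1/q$. This proves the claim.

Finally, let $J_\Lambda\ge0$ be the Choi matrix of $\Lambda$, which has trace $(2d)^t$. Then
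$$\operatorname{tr}\big[E_{\theta,t}\,\Lambda(\rho_\theta^{\otimes t})\big]=\Big(\frac{q^2}{2d}\Big)^t\operatorname{tr}(J_\Lambda X_{\theta,t}).$$
By (P3), every channel satisfies
$$\frac1N\sum_\theta\operatorname{tr}\big[E_{\theta,t}\,\Lambda(\rho_\theta^{\otimes t})\big]\le\frac1q+q^{2t}N^{-1/3}.$$
The right-hand side is $o(1)$ for $t\le c_0n/\log n$, if $c_0$ is small enough. So for some $\theta$, the test $E_{\theta,t}$ distinguishes the output of $\Lambda$ from $t+1$ true copies with advantage $1-o(1)$. This proves point 2. $\square$
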